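# Minimax Rates for High Dimensional Latent Panel Quantile Regression with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study panel quantile regression with $n$ units, $T$ periods, an $s$-sparse vector of $p$ coefficients and a latent matrix of rank $r$. Each unit is $\beta$-mixing at rate $k^{-\mu}$. For every $\mu>1$, under moment and identifiability conditions, the $\ell_1$ and nuclear norm penalized estimator has squared error of order
$$\frac rn+\frac rT+\frac{s\log(ep/s)}{nT}.$$
This is the minimax rate for independent data. It removes a polynomial loss in $T$ from the main theorem of Belloni, Chen, Madrid Padilla and Wang, and it divides the cost of sparsity by $\max\{n,T\}$. The threshold $\mu=1$ is sharp: below it, $r/T$ must be replaced by $(r/T)^\mu$. A second argument uses only spectral norms and needs no independence. For bounded $s$ and $r$, it gives the optimal rate under polynomial strong mixing, which answers a question of Liu on quantile factor models.

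## 1. Introduction

Asset returns are commonly explained by firm characteristics, by exposure to unobserved risk factors, or by both. Belloni, Chen, Madrid Padilla and Wang [4], henceforth BCMW, combine the two explanations at a quantile level $\tau\in(0,1)$:
$$Y_{it}=X_{it}'\theta+\Pi_{it}+\epsilon_{it},\qquad \mathbb P(\epsilon_{it}\le0\mid X_{it})=\tau,\qquad i\in[n],\ t\in[T].\tag{1}$$
The vector $\theta\in\mathbb R^p$ is sparse and the matrix $\Pi$ has low rank.

Their main result (Theorem 4.2) concerns independent units with mixing coefficients $O(k^{-\mu})$, where $\mu>2$. Up to identifiability constants, it bounds the squared errors of a penalized estimator by
$$\phi_n^2\,c_T\,\{s\log(pc_T\vee n)+r\}\Big(\frac1n+\frac{c_T}{T}\Big).\tag{2}$$
Here $c_T\gg(npT)^{1/\mu}$ is a block length and $\phi_n\gg\log c_T$. If $n=T=p$, this bound does not tend to zero unless $\mu>6$.

This raises three questions. (i) Must each active coefficient cost as much as a latent factor? (ii) How much does serial dependence really cost? (iii) Are $\beta$-mixing and independent units needed? We show that the sparse and latent costs add, and that serial dependence affects only constants when $\mu>1$. We also show that a spectral norm condition can replace both requirements in (iii) when $s$ and $r$ are bounded.

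**Related Literature.** Feng [9] treats conditionally independent errors and slowly growing $p$. He obtains the squared rate $\log(nT)\{p\log(pnT)/(nT)+r/(n\wedge T)\}$, uniformly in $\tau$. Wang, Su and Zhang [21] study low-rank quantile models with fixed $p$, fixed ranks and geometric strong mixing. Without covariates and for fixed $r$, Chen, Dolado and Gonzalo [7] obtain the squared rate $1/(n\wedge T)$ under independence. Liu [15] extends it to geometrically ergodic Markov-driven errors. For general geometrically $\beta$- or $\alpha$-mixing errors, the squared rates in [15] lose factors $\log(nT)$ and $\log^2(nT)\log^2T$, respectively, and it is asked there whether these are necessary.

Several of our tools have precedents. Cantor-type blocks come from the Bernstein inequalities of Merlevède, Peligrad and Rio [16]; see [1] for matrices. Block lengths that vary with the scale appear in bracketing bounds for mixing processes [10]. We also use offset Rademacher processes [14], the localization argument of [3], and the observation that $\ell_1$ penalties can achieve $\log(ep/s)$ [2]. Factorization norms were combined with spectral bounds for deterministic matrix completion in [11]. Spectral norm conditions are standard for least squares panel estimators [17].

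Our proofs rest on two further steps. The first compares successive levels of a Cantor construction through sparse random matrices, and never discards the event that a coupling fails. The second bounds the check loss from below by a quadratic whose scale is a rank-one matrix, and then removes that scale by a Mellin transform.

**Outline.** Section 2 defines the estimator and summarizes the rates. Section 3 states the results. All proofs are in the Supplementary Material, after the references.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the largest absolute entry. The spectral, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\sigma_j(\cdot)$ is the $j$th singular value. We set $\bar{\mathbb E}Z_{it}=(nT)^{-1}\sum_{i,t}\mathbb EZ_{it}$. The positive constants $c,C$ may change from line to line and depend only on the constants in the assumptions.

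## 2. The Estimator and Overview of the Rates

### 2.1 Setting

The level $\tau$ is fixed. We treat $\Pi$ as nonrandom and suppose that
$$\|\theta\|_0\le s,\qquad \operatorname{rank}(\Pi)\le r,\qquad \|\Pi\|_\infty\le B,$$
where $1\le s\le p$ and $1\le r\le n\wedge T$. Put $L=\log(ep/s)$. For $h=(\delta,\Delta)\in\mathbb R^p\times\mathbb R^{n\times T}$, define
$$|h|^2=\|\delta\|^2+\frac{\|\Delta\|_F^2}{nT},\qquad u_{it}(h)=X_{it}'\delta+\Delta_{it},\qquad J(h)=\bar{\mathbb E}\,u_{it}(h)^2 .$$

### 2.2 Estimator

Let $\rho(x)=x(\tau-1\{x\le0\})$ and $\hat Q(\tilde\theta,\tilde\Pi)=(nT)^{-1}\sum_{i,t}\rho(Y_{it}-X_{it}'\tilde\theta-\tilde\Pi_{it})$. We study the convex program
$$(\hat\theta,\hat\Pi)\in\operatorname*{arg\,min}_{\tilde\theta,\ \|\tilde\Pi\|_\infty\le B}\Big\{\hat Q(\tilde\theta,\tilde\Pi)+\nu_1\sum_{j=1}^p\hat\sigma_j|\tilde\theta_j|+\nu_2\|\tilde\Pi\|_*\Big\}.\tag{3}$$
This is the BCMW estimator, with the entrywise constraint used in their Theorem 4.4 and in [9]. The weights $\hat\sigma_j\in[1/2,2]$ may depend on the data. Under their assumptions, the weights of BCMW lie in this range with probability tending to one. We write $\hat h=(\hat\theta-\theta,\hat\Pi-\Pi)$.

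### 2.3 Summary of results

For this summary, take bounded covariates and a well-conditioned design.

- If $\mu>1$, then $|\hat h|^2=O_{\mathbb P}(r/n+r/T+sL/(nT))$ whenever this quantity tends to zero. The rate is minimax optimal.
- If $\mu<1$ and $sL\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then $|\hat h|^2=O_{\mathbb P}(r/n+(r/T)^\mu)$ whenever this tends to zero. This rate is also minimax optimal.
- If $s,r$ are bounded and $p$ grows polynomially, the rate $1/n+1/T$ holds under strong mixing with any exponent $\mu>1$. Finite-range dependence across units is allowed.

Optimality refers to the joint loss $|\hat h|$. We do not claim it for $\hat\theta$ alone when the latent terms dominate. We do not determine the exact rate at $\mu=1$, or for larger $sL$ when $\mu<1$.

## 3. Theory

### 3.1 Estimating the coefficients and the latent matrix

Write $W_{it}=(X_{it},\epsilon_{it})$. Let $\beta(k)$ be the supremum over $i,t$ of the total variation distance between the joint law of $(W_{it'})_{t'\le t}$ and $(W_{it'})_{t'\ge t+k}$ and the product of their laws.

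**Assumption 1.** Given $X_{it}$, the error $\epsilon_{it}$ has a density that is at least $\underline f>0$ on $[-e_0,e_0]$, for some $e_0>0$.

**Assumption 2.** The sequences $(W_{it})_{t\in[T]}$ are independent across $i$. Moreover, $\beta(k)\le C_\beta k^{-\mu}$ for some $C_\beta\ge1$ and $\mu>0$ with $\mu\ne1$.

These conditions require no stationarity, no smoothness of the density and no moments of the errors.

**Assumption 3.** There are $d\in(2,\infty]$, $\zeta>0$ and $K\ge1$ such that $\|X_{itj}\|_{L_d}\le K$ for all $i,t,j$, and
$$\mu_X:=\mu(1-2/d)-2\zeta(1+\mu)>0 .$$

Fix $\chi\in(0,1]$ with $\chi<\mu_X$, and set
$$\omega=\Big(\frac{L}{nT}\Big)^{\zeta}\max_{i,t}\big\|\,\|X_{it}\|_\infty\big\|_{L_d}\le Kp^{1/d}\Big(\frac L{nT}\Big)^\zeta .$$
Suppose the covariates are bounded and $L=o(nT)$, or that they have uniformly bounded moments of each order and $p$ is polynomial in $nT$. Then $\mu_X$ can be taken arbitrarily close to $\mu$ while $\omega\to0$. In both cases $\chi=1$ is allowed whenever $\mu>1$.

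Let $b=1$ if $\mu>1$, and $b=T/r$ if $\mu<1$. The noise levels are
$$\lambda_1=\sqrt{\frac{L}{nT^\chi}},\qquad\lambda_2=\frac{\sqrt{nb^{1-\mu}}+\sqrt T}{nT}.$$
The resulting rate $\psi=\lambda_1\sqrt s+\lambda_2\sqrt{rnT}$ satisfies
$$\psi^2\asymp\frac rn+\Big(\frac rT\Big)^{\mu\wedge1}+\frac{sL}{nT^\chi}.\tag{4}$$

Next put $\operatorname{pen}(h)=\nu_1\|\delta\|_1+\nu_2\|\Delta\|_*$ and $\bar\nu=\nu_1\sqrt s+\nu_2\sqrt{rnT}$. For $a\ge1$, the restricted set and its identifiability and nonlinearity constants are
$$A(a)=\{h\ne0:\operatorname{pen}(h)\le a\bar\nu|h|\},$$
$$\kappa(a)=\inf_{h\in A(a)}\frac{J(h)^{1/2}}{|h|},\qquad q(a)=\inf_{h\in A(a)}\frac{J(h)^{3/2}}{\bar{\mathbb E}|X_{it}'\delta|^3}.$$
A ratio with zero denominator is read as $+\infty$. Taking $\delta=0$ and $\Delta$ of rank one shows that $\kappa(a)\le1$.

**Remark 1.** Suppose $(nT)^{-1}\sum_{i,t}\operatorname{Var}(X_{it})\succeq cI$ and $\bar{\mathbb E}|X_{it}'\delta|^3\le C\|\delta\|^3$ for all $\delta$. Then
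$$J(h)\ge c\|\delta\|^2,\qquad \|\Delta\|_F/\sqrt{nT}\le J(h)^{1/2}+C^{1/3}\|\delta\|.$$
Hence $\kappa(a)$ and $q(a)$ are bounded away from zero, uniformly in $a$ and in the tuning parameters. The means $\mathbb EX_{it}$ may depend on the factors and loadings.

**Remark 2.** The nonlinearity constant of BCMW has $\bar{\mathbb E}|u_{it}(h)|^3$ in its denominator. Taking $\Delta$ with one nonzero entry and letting $\delta\to0$ shows that it is $O((nT)^{-1/2})$ for fixed density constants. This is smaller than their theorem requires. The constraint in (3) lets us drop $\Delta$ from the denominator.

**Theorem 3.1.** *Let Assumptions 1–3 hold. There are constants $C_1$, depending only on $(C_\beta,\mu,d,\zeta,\chi,K)$, and $C_2$, depending only on $(\underline f,e_0,B)$, with the following property. Let $\nu_1\ge C_1\lambda_1$, $\nu_2\ge C_1\lambda_2$ and $z\ge1$. If $\kappa:=\kappa(17z)>0$ and $q(17z)\ge C_2z\bar\nu/\kappa$, then*
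$$\mathbb P\Big(|\hat h|>\frac{C_2z\bar\nu}{\kappa^2}\Big)\le\frac{C_1\psi}{z\bar\nu}+5\omega^2\le\frac1z+5\omega^2 .$$

**Corollary 3.2.** *Under Assumptions 1–3, take $\nu_j=C_1\lambda_j$ for $j=1,2$. Suppose that $\psi,\omega\to0$, and that $\kappa(a)$ and $q(a)$ stay bounded away from zero for each fixed $a$. Then*
$$\|\hat\theta-\theta\|^2+\frac{\|\hat\Pi-\Pi\|_F^2}{nT}=O_{\mathbb P}\Big(\frac rn+\Big(\frac rT\Big)^{\mu\wedge1}+\frac{s\log(ep/s)}{nT^\chi}\Big).$$
*If $\Pi$ has rank exactly $r$, let $g,\hat g\in\mathbb R^{T\times r}$ contain the leading right singular vectors of $\Pi$ and $\hat\Pi$. Then, with the minimum taken over orthogonal matrices,*
$$\min_O\|\hat gO-g\|_F=O_{\mathbb P}\big(\psi\sqrt{nT}/\sigma_r(\Pi)\big).$$

Compared with (2), the factors $c_T$ and $\phi_n$ are gone, and so is the condition $npT\ll c_T^\mu$. When $\chi=1$, the sparse term is divided by $nT$ rather than $n\wedge T$. In exchange we use the entrywise constraint and Assumption 3, and our restricted set reflects the new ratio of the penalties.

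For $\mu>1$, the choice of $\nu_2$ does not involve $r$. Replacing $L$ by $\log(ep)$ in $\nu_1$ and in the rate removes the need to know $s$.

### 3.2 Optimality of the rates

Let $\mathcal P_\mu$ be the class of models (1) with $\|\theta\|_0\le s$, $\operatorname{rank}(\Pi)\le r$, $\|\Pi\|_\infty\le1$ and the following design. The $X_{itj}$ are independent random signs, independent of the errors. The errors are independent across units and stationary in time, with $\beta(k)\le k^{-\mu}$. Each error is normal with variance one and $\tau$-quantile zero. For $\mu\neq1$, these models satisfy Assumptions 1–3 and the conditions of Remark 1.

**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for all $\mu>0$ and all $n,T,p,s,r$,*
$$\inf_{(\tilde\theta,\tilde\Pi)}\ \sup_{\mathcal P_\mu}\ \mathbb P\Big(\|\tilde\theta-\theta\|^2+\frac{\|\tilde\Pi-\Pi\|_F^2}{nT}\ge c\Big\{\frac rn+\Big(\frac rT\Big)^{\mu\wedge1}+\frac{sL}{nT}\Big\}\Big)\ge c,$$
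*where the infimum is over all estimators. The first two terms are lower bounds for estimating $\Pi$ alone, and the third for estimating $\theta$ alone.*

For $\mu>1$ this matches (4) with $\chi=1$. For $\mu<1$ it matches (4) whenever $sL\le n^{\chi/\mu}$, because then
$$\frac{sL}{nT^\chi}\le(n^{-1})^{1-\chi/\mu}(T^{-\mu})^{\chi/\mu}\le n^{-1}+T^{-\mu}.$$

### 3.3 Strong mixing and dependence across units

The proof of Theorem 3.1 uses couplings that are not available under strong mixing. We now drop Assumption 2 entirely.

Suppose $\|X_{it}\|_\infty\le K$ with $K\ge1$, and put $X_{it0}=1$. Let $F_{it}$ be the conditional distribution function of $\epsilon_{it}$, and let $V_{it}=F_{it}(\epsilon_{it}\mid X_{it})-\tau$. For measurable $\phi:\mathbb R\to[-1,1]$ and $0\le j,k\le p$, define the $n\times T$ matrix
$$A^{jk}(\phi)_{it}=\phi(V_{it})X_{itj}X_{itk}-\mathbb E[\phi(V_{it})X_{itj}X_{itk}].$$
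Dependence enters only through
$$\mathcal N(\phi)=\max_{j,k}\frac{\|A^{jk}(\phi)\|_{\rm op}}{\sqrt{nT}},\qquad\Omega(\lambda)=\sup_\phi\mathbb E\Big(\frac{\mathcal N(\phi)}\lambda-1\Big)_+ .$$

**Theorem 3.4.** *Let Assumption 1 hold and let $\|X_{it}\|_\infty\le K$. There are $c,C$, depending only on $(\underline f,e_0,B,K)$, such that for every $\lambda>0$ the following statements hold with probability at least $1-\Omega(\lambda)$.*

*(i) Take $\nu_1=\nu\ge C\lambda$ and $\nu_2=\nu/\sqrt{nT}$, and put $\kappa=\kappa(12)$. If $(s+r)^2\nu\le c\kappa^4$, then*
$$|\hat h|\le C\kappa^{-4}(s+r)^{3/2}\nu .$$

*(ii) In the model without covariates, every $\tilde\Pi$ with rank at most $r$, $\|\tilde\Pi\|_\infty\le B$ and $\hat Q(\tilde\Pi)\le\hat Q(\Pi)$ satisfies*
$$\|\tilde\Pi-\Pi\|_F/\sqrt{nT}\le Cr^{3/2}\lambda .$$

Let $\alpha(k)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $i,t$ and events $E\in\sigma(W_{it'}:t'\le t)$, $E'\in\sigma(W_{it'}:t'\ge t+k)$.

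**Corollary 3.5.** *In the setting of Theorem 3.4, suppose the units split into a bounded number of classes, with mutually independent units within each class. Suppose also that $\alpha(k)\le Ck^{-\mu}$ for some $\mu>1$, and that $p\le(n+T)^C$. Then $\Omega(\lambda)\le1/(n+T)$ for $\lambda=C'\sqrt{1/n+1/T}$ and a large constant $C'$.*

*Consequently, let $n,T\to\infty$ with $s$, $r$ and $1/\kappa$ bounded, and take $\nu$ to be a sufficiently large fixed multiple of $\lambda$. The squared errors in (i) and (ii) are then $O_{\mathbb P}(1/n+1/T)$.*

Part (ii) covers the quantile factor estimator of [7] under the mixing conditions of Proposition 4 in [15]. Neither logarithmic factor in that proposition is therefore necessary, and geometric mixing can be weakened to polynomial mixing. We do not know the best power of $s+r$ in Theorem 3.4.

## References

[1] Banna, M., Merlevède, F. and Youssef, P. (2016). Bernstein-type inequality for a class of dependent random matrices. *Random Matrices Theory Appl.* 5.

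[2] Bellec, P., Lecué, G. and Tsybakov, A. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46.

[3] Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *Ann. Statist.* 39.

[4] Belloni, A., Chen, M., Madrid Padilla, O. H. and Wang, Z. (2023). High dimensional latent panel quantile regression with an application to asset pricing. *Ann. Statist.* 51. arXiv:1912.02151.

[5] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

[6] Bradley, R. (2005). Basic properties of strong mixing conditions. *Probab. Surv.* 2.

[7] Chen, L., Dolado, J. and Gonzalo, J. (2021). Quantile factor models. *Econometrica* 89.

[8] Dedecker, J. and Doukhan, P. (2003). A new covariance inequality and applications. *Stochastic Process. Appl.* 106.

[9] Feng, J. (2021). Regularized quantile regression with interactive fixed effects. arXiv:1911.00166.

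[10] Doukhan, P., Massart, P. and Rio, E. (1995). Invariance principles for absolutely regular empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* 31. For long-range dependence, see Deb, N. and Mukherjee, D. (2024), arXiv:2401.08978.

[11] Heiman, E., Schechtman, G. and Shraibman, A. (2014). Deterministic algorithms for matrix completion. *Random Structures Algorithms* 45.

[12] Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133.

[13] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.

[14] Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT.*

[15] Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.

[16] Merlevède, F., Peligrad, M. and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V.*

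[17] Moon, H. R. and Weidner, M. (2018). Nuclear norm regularized estimation of panel regression models. arXiv:1810.10987.

[18] Raskutti, G., Wainwright, M. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.

[19] Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.*

[20] Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.

[21] Wang, Y., Su, L. and Zhang, Y. (2022). Low-rank panel quantile regression: estimation and inference. arXiv:2210.11062.

---

# Supplementary Material

Throughout, $\hat M(h)=\hat Q(\theta+\delta,\Pi+\Delta)-\hat Q(\theta,\Pi)$ and $M(h)=\mathbb E\hat M(h)$. The symbols $\xi$, with any indices, denote independent random signs that are independent of everything else.

## S1. Proof of Theorem 3.1

### S1.1 Auxiliary lemmas for proof of Theorem 3.1

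We begin with a deterministic consequence of optimality.

**Lemma S1.** *Every $h$ on the segment from $0$ to $\hat h$ satisfies $\|\Delta\|_\infty\le2B$ and*
$$\hat M(h)\le3\bar\nu|h|-\tfrac12\operatorname{pen}(h).$$

*Proof.* The first claim follows from the constraint in (3). By convexity, the penalized objective at $h$ is at most its value at $0$. If $S$ is the support of $\theta$, then
$$\sum_j\hat\sigma_j(|\theta_j|-|\theta_j+\delta_j|)\le2\|\delta_S\|_1-\tfrac12\|\delta_{S^c}\|_1\le\tfrac52\sqrt s\|\delta\|-\tfrac12\|\delta\|_1 .$$
Obtain $\Delta_2$ by projecting $\Delta$ off the row and column spaces of $\Pi$, and put $\Delta_1=\Delta-\Delta_2$. Then $\operatorname{rank}(\Delta_1)\le2r$ and $\|\Pi+\Delta_2\|_*=\|\Pi\|_*+\|\Delta_2\|_*$. Hence
$$\|\Pi\|_*-\|\Pi+\Delta\|_*\le\|\Delta_1\|_*-\|\Delta_2\|_*\le2\sqrt{2r}\|\Delta\|_F-\|\Delta\|_* .$$
Multiply the two bounds by $\nu_1$ and $\nu_2$, and add them. ∎

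**Lemma S2.** *We have $M\ge0$. Moreover, there is $c_1=c_1(\underline f,e_0,B)>0$ such that $M(h)\ge c_1\kappa(a)^2|h|^2$ whenever $h\in A(a)$, $\|\Delta\|_\infty\le2B$ and $0<\kappa(a)|h|\le q(a)$.*

*Proof.* Let $H=\max\{4B,e_0,16\}$ and $u=u_{it}(h)$. By Assumption 1,
$$\begin{aligned}\mathbb E[\rho(\epsilon_{it}-u)-\rho(\epsilon_{it})\mid X_{it}]&=\int_0^u\{\mathbb P(\epsilon_{it}\le x\mid X_{it})-\tau\}\,dx\\&\ge\frac{\underline f}2\min\{u^2,e_0|u|\}\ge\frac{\underline fe_0}{2H}u^21\{|u|\le H\}.\end{aligned}$$
In particular $M\ge0$. If $|u|>H$, then $|u|\le2|X_{it}'\delta|$, so $u^2\le|u|^3/H\le|X_{it}'\delta|^3/2$. Therefore
$$M(h)\ge\frac{\underline fe_0}{2H}\Big\{J(h)-\frac{J(h)^{3/2}}{2q(a)}\Big\}.$$
Choose $x\in(0,1]$ with $J(xh)=\kappa(a)^2|h|^2$, and apply this bound to $xh$. Convexity gives $M(h)\ge M(xh)$. The claim follows with $c_1=\underline fe_0/(4H)$. ∎

The next two lemmas concern sums in which each term is present with small probability. For $\eta,R>0$, let
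$$\mathcal H=\{h:|h|\le\eta,\ \|\delta\|_1\le R\}.$$
We assume $\omega\le1$, since otherwise Theorem 3.1 is trivial.

**Lemma S3.** *Let $\ell\ge1$ and $0<\pi\le1$. Consider at most $nT/\ell$ independent pairs $(I_a,X_a)$ with $I_a\in\{0,1\}$ and $\mathbb EI_a\le\pi$. Suppose each $X_a$ is zero or is distributed as one of the $X_{it}$. Put $y=\sqrt{nTL}\,\ell^{\zeta-1/2}\pi^{1/2-\zeta-1/d}$. Then*
$$\mathbb E\sup_{\mathcal H}\Big\{\sum_a\xi_aI_aX_a'\delta-(K^2+1)y\|\delta\|_1\Big\}\le y(\sqrt s\,\eta+\omega^2R).$$

*Proof.* Let $N=nT/\ell$ and $1/v=1/2-\zeta$. Since $\mu_X>0$, we have $2<v<d$. Split $\sum_a\xi_aI_aX_a=Z+Z'$, where $Z$ collects the terms with $\|X_a\|_\infty\le y/L$.

Hölder's inequality gives $\mathbb EZ_j^2\le K^2N\pi^{1-2/d}\le K^2y^2/L$. Since $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $\mathbb Ee^{L|Z_j|/y}\le2e^{K^2L}$. Using $(x_+)^2\le e^x$, we obtain
$$\mathbb E\sum_j\{|Z_j|-(K^2+1)y\}_+^2\le2pe^{-L}(y/L)^2\le sy^2 .$$
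By Cauchy–Schwarz, $Z$ and the offset together contribute at most $y\sqrt s\,\eta$.

Let $D=\max_{i,t}\|\,\|X_{it}\|_\infty\|_{L_d}$. By Hölder's inequality and the identity $v/2-1=\zeta v$,
$$\mathbb E\|Z'\|_\infty\le N\pi^{1-v/d}D^v(L/y)^{v-1}=y\omega^v\le y\omega^2 .$$
Thus $Z'$ contributes at most $y\omega^2R$. ∎

**Lemma S4.** *Let $S$ be an $n\times m$ matrix with independent entries $\xi_{it}I_{it}$, where $I_{it}\in\{0,1\}$ and $\mathbb EI_{it}\le\pi$. For every $\varpi>0$,*
$$\mathbb E\sup_\Gamma\{\langle S,\Gamma\rangle-x\|\Gamma\|_*-\varpi\|\Gamma\|_F^2\}\le\frac{\upsilon}{4\varpi}$$
*holds for each of the following choices, where $C$ is absolute:*

*(a) $x=C\{\sqrt{n\pi}+\sqrt{m\pi}+(nm\pi)^{1/4}+\sqrt{\log(em)}\}$ and $\upsilon=1$;*

*(b) $x=0$ and $\upsilon=nm\pi$.*

*Proof.* By von Neumann's trace inequality, the supremum is at most $(4\varpi)^{-1}\sum_j(\sigma_j(S)-x)_+^2$. This proves (b).

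For (a), Latała's inequality [12] for independent centered entries states that
$$\mathbb E\|S\|_{\rm op}\le C\Big\{\max_i\Big(\sum_t\mathbb ES_{it}^2\Big)^{1/2}+\max_t\Big(\sum_i\mathbb ES_{it}^2\Big)^{1/2}+\Big(\sum_{i,t}\mathbb ES_{it}^4\Big)^{1/4}\Big\}.$$
A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by more than $z$ with probability at most $e^{-z^2/8}$ [5, Theorem 6.10]. Integrating this tail gives
$$\mathbb E\big(\|S\|_{\rm op}-\mathbb E\|S\|_{\rm op}-\sqrt{8\log(8m)}\big)_+^2\le1/m .$$
Since $S$ has at most $m$ singular values, (a) follows. ∎

For a cell $a=(i,t)$ and $W=(X,\epsilon)$, write $f_a(W,h)=\rho(\epsilon)-\rho(\epsilon-X'\delta-\Delta_a)$.

**Lemma S5.** *Let $(W_a,W_a^*)$ be independent pairs, indexed by a set of cells, with $W_a$ and $W_a^*$ equal in law. Put $I_a=1\{W_a\ne W_a^*\}$. For any nonrandom continuous function $o$,*
$$\mathbb E\sup_{\mathcal H}\Big\{\sum_a[f_a(W_a,h)-f_a(W^*_a,h)]-4o(h)\Big\}\le2\sum_{\tilde X\in\{X,X^*\}}\mathbb E\sup_{\mathcal H}\Big\{\sum_a\xi_aI_a(\tilde X_a'\delta+\Delta_a)-o(h)\Big\}.$$

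*Proof.* The differences $D_a=f_a(W_a,h)-f_a(W_a^*,h)$ are independent and centered. Symmetrization bounds the left side by $2\mathbb E\sup\{\sum_a\xi_aD_a-2o\}$. Write $D_a=I_af_a(W_a,h)-I_af_a(W^*_a,h)$, and split the supremum in two.

Now condition on all the pairs. Each $f_a$ is a 1-Lipschitz function $\varphi$ of $u=\tilde X_a'\delta+\Delta_a$. For any bounded function $F$,
$$\mathbb E_\xi\sup_h\{F(h)+\xi\varphi(u(h))\}\le\tfrac12\sup_{h,h'}\{F(h)+F(h')+|u(h)-u(h')|\}=\mathbb E_\xi\sup_h\{F(h)+\xi u(h)\}.$$
This is the contraction step of [13]. Apply it in turn to each cell with $I_a=1$. ∎

We can now bound the empirical process.

**Lemma S6.** *Under Assumptions 2 and 3, there is $C_0$ such that, for all $\eta,R>0$,*
$$\mathbb E\sup_{\mathcal H}\{M(h)-\hat M(h)-C_0\lambda_1\|\delta\|_1-C_0\lambda_2\|\Delta\|_*\}\le C_0(\psi\eta+\omega^2\lambda_1R).$$

*Proof.* *Step 1: reduction to a Cantor set.* Fix $\varepsilon\in(0,1)$ with $\mu\varepsilon<\min\{|1-\mu|,\mu_X-\chi\}$. Let $k_0=\lfloor\log_2b\rfloor$ and $k_1=\lfloor\log_2T\rfloor$. For $0\le k\le k_1$, define
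$$g_k=\big\lceil2^{\,k-\varepsilon\min\{k,|k-k_0|\}}\big\rceil,\qquad\pi_k=\min\{1,C_\beta g_k^{-\mu}\}.$$
Note that $\pi_0=1$. Set $\mathcal C_0=\{0\}$ and
$$\mathcal C_k=\mathcal C_{k-1}\cup(\mathcal C_{k-1}+\max\mathcal C_{k-1}+g_k).$$
The set $\mathcal C_k$ has $2^k$ points, and its two halves are at distance $g_k$. Also,
$$\max\mathcal C_{k_1}=2^{k_1}\sum_{k=1}^{k_1}2^{-k}g_k\le CT .$$

Put $W_{it}=0$ and $\Delta_{it}=0$ for $t\notin[T]$. For a translate $\mathcal C$ of $\mathcal C_{k_1}$, let
$$S_{\mathcal C}(W,h)=\sum_{i\in[n]}\sum_{t\in\mathcal C}\{f_{it}(W_{it},h)-\mathbb Ef_{it}(W_{it},h)\}.$$
Every date belongs to exactly $2^{k_1}$ integer translates, so
$$nT\{M(h)-\hat M(h)\}=2^{-k_1}\sum_{\mathcal C}S_{\mathcal C}(W,h).$$
At most $C2^{k_1}$ translates meet $[T]$. It therefore suffices to prove the bound with $S_{\mathcal C}/(nT)$ in place of $M-\hat M$, uniformly in $\mathcal C$.

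*Step 2: coupling successive levels.* Fix $\mathcal C$. It is a union of $m_k=2^{k_1-k}$ translates of $\mathcal C_k$, which we call $k$-blocks. Let $P_k$ be the law under which each pair of a unit and a $k$-block has its true distribution, and different pairs are independent. Then $P_{k_1}$ is the true law, and all cells are independent under $P_0$. Each cell has the same marginal law under every $P_k$.

For $k\ge1$, the law of a $k$-block is within total variation distance $\pi_k$ of the product of the laws of its halves. Take maximal couplings, independently over units and $k$-blocks. This produces $W\sim P_k$ and $W^*\sim P_{k-1}$ with
$$\mathbb P(W_{it}\ne W_{it}^*)\le\pi_k .$$
For $k=0$, let $W$ and $W^*$ be independent draws from $P_0$.

*Step 3: one level.* Let $\ell=2^k$. Split $\mathcal C$ into $\ell$ sets of dates according to position within the $k$-blocks. Each set has $m_k\le T/\ell$ dates. On each set, the pairs $(W_{it},W_{it}^*)$ are independent over both indices.

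Let $\Delta^1,\dots,\Delta^\ell$ be the corresponding column submatrices of $\Delta$. They satisfy
$$\sum_j\|\Delta^j\|_F^2\le\|\Delta\|_F^2,\qquad\sum_j\|\Delta^j\|_*\le\sqrt\ell\,\|\Delta\|_* .\tag{S1}$$
The second inequality follows by duality: $\ell$ matrices of spectral norm at most one, placed side by side, have spectral norm at most $\sqrt\ell$.

Let $\mathcal K=\{0,\dots,k_1\}$ if $\mu>1$, and $\mathcal K=\{0,\dots,k_0\}$ if $\mu<1$. With $\pi=\pi_k$ and $m=m_k$, take $y_k$ from Lemma S3. Take $(x_k,\upsilon_k)$ from Lemma S4(a) if $k\in\mathcal K$, and from Lemma S4(b) otherwise. On the $j$th set of dates, apply Lemma S5 with
$$o(h)=(K^2+1)y_k\|\delta\|_1+x_k\|\Delta^j\|_*+\varpi\|\Delta^j\|_F^2 .$$
By Lemmas S3 and S4, the resulting bound is $4y_k(\sqrt s\eta+\omega^2R)+\upsilon_k/\varpi$.

Sum over $j$, use (S1) and $\|\Delta\|_F^2\le nT\eta^2$, and optimize over $\varpi$. With
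$$O_k(h)=4(K^2+1)2^ky_k\|\delta\|_1+4\cdot2^{k/2}x_k\|\Delta\|_*,$$
this gives
$$\mathbb E\sup_{\mathcal H}\{S_{\mathcal C}(W,h)-S_{\mathcal C}(W^*,h)-O_k(h)\}\le E_k,$$
$$E_k:=4\cdot2^ky_k(\sqrt s\eta+\omega^2R)+4\eta\sqrt{nT2^k\upsilon_k}.$$

Let $\Psi_k=\mathbb E_{P_k}\sup_{\mathcal H}\{S_{\mathcal C}-\sum_{j\le k}O_j\}$. The last bound gives $\Psi_k\le\Psi_{k-1}+E_k$ for $k\ge1$. By Jensen's inequality it also gives $\Psi_0\le E_0$. Hence, under the true law,
$$\mathbb E\sup_{\mathcal H}\Big\{S_{\mathcal C}-\sum_kO_k\Big\}\le\sum_kE_k .\tag{S2}$$

*Step 4: summing over levels.* The choice of gaps gives
$$\begin{aligned}
\pi_k&\le C2^{-\mu(1-\varepsilon)k}&&\text{for all }k,\\
2^k\pi_k&\le Cb^{1-\mu}2^{-(|1-\mu|-\mu\varepsilon)|k-k_0|}&&\text{for }k\in\mathcal K,\\
\pi_k&\le Cb^{-\mu}2^{-\mu(1-\varepsilon)(k-k_0)}&&\text{for }k\notin\mathcal K .
\end{aligned}$$
The first bound and $\mu_X-\mu\varepsilon>\chi$ yield
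$$\sum_k2^ky_k\le C\sqrt{nTL}\sum_{k\le k_1}2^{k(1-\mu_X+\mu\varepsilon)/2}\le C\sqrt{nTL}\,T^{(1-\chi)/2}=CnT\lambda_1 .$$
The first two bounds yield
$$\begin{aligned}
\sum_k2^{k/2}x_k&\le C\sum_{k\in\mathcal K}\Big\{\sqrt{n2^k\pi_k}+\sqrt{T\pi_k}+(nT2^k\pi_k)^{1/4}+\sqrt{2^k\log(eT/2^k)}\Big\}\\
&\le C\big\{\sqrt{nb^{1-\mu}}+\sqrt T+(nb^{1-\mu}T)^{1/4}\big\}\le CnT\lambda_2 .
\end{aligned}$$
The third bound yields
$$\frac1{nT}\sum_k\sqrt{nT2^k\upsilon_k}\le\sum_{k\in\mathcal K}\sqrt{\frac{2^k}{nT}}+\sum_{k\notin\mathcal K}\sqrt{\pi_k}\le\frac C{\sqrt n}+Cb^{-\mu/2}1\{\mu<1\}\le C\psi .$$
Substituting these three estimates into (S2) completes the proof. ∎

### S1.2 Proof of Theorem 3.1

Take $C_1=4C_0$ and $C_2=5/c_1$. Put
$$\eta=\frac{C_2z\bar\nu}{\kappa^2},\qquad R=\frac{17z\bar\nu\eta}{\nu_1},\qquad Z=\sup_{\mathcal H}\{M-\hat M-\tfrac14\operatorname{pen}\}.$$
Since $0\in\mathcal H$, we have $Z\ge0$. Lemma S6 gives $\mathbb EZ\le C_0\psi\eta+5\omega^2z\bar\nu\eta$. By Markov's inequality, $Z\le z\bar\nu\eta$ outside an event of probability at most $C_1\psi/(z\bar\nu)+5\omega^2$.

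Suppose that $Z\le z\bar\nu\eta$ and $|\hat h|>\eta$. Choose $h$ on the segment from $0$ to $\hat h$ such that
$$\max\Big\{|h|,\frac{\operatorname{pen}(h)}{17z\bar\nu}\Big\}=\eta .$$
Then $h\in\mathcal H$, and Lemma S1 gives
$$M(h)+\tfrac14\operatorname{pen}(h)\le3\bar\nu\eta+Z\le4z\bar\nu\eta .\tag{S3}$$
As $M\ge0$, it follows that $\operatorname{pen}(h)\le16z\bar\nu\eta$. Hence $|h|=\eta$ and $h\in A(17z)$.

By hypothesis, $\kappa\eta\le q(17z)$. Lemma S2 now gives $M(h)\ge c_1\kappa^2\eta^2=5z\bar\nu\eta$, which contradicts (S3). The last inequality in the theorem holds because $\bar\nu\ge C_1\psi$. ∎

### S1.3 Proof of Corollary 3.2

For each fixed $z$, the conditions of Theorem 3.1 eventually hold. This proves the first claim.

Let $\hat\Pi_r=\hat\Pi\hat g\hat g'$. It is a best rank-$r$ approximation of $\hat\Pi$, so $\|\hat\Pi_r-\Pi\|_F\le2\|\hat\Pi-\Pi\|_F$. Therefore
$$\sigma_r(\Pi)\|g'(I-\hat g\hat g')\|_F\le\|(\Pi-\hat\Pi_r)(I-\hat g\hat g')\|_F\le2\|\hat\Pi-\Pi\|_F .$$
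Expressing both sides through principal angles shows that $\min_O\|\hat gO-g\|_F\le\sqrt2\|g'(I-\hat g\hat g')\|_F$. The second claim follows. ∎

## S2. Proof of Theorem 3.3

It suffices to prove the bound for each term separately.

*A testing reduction.* Let $\theta=0$ and $\Pi=\sum_a\xi_a\Phi_a$, where the matrices $\Phi_a$ have disjoint supports. Estimate $\xi_a$ by the sign of $\langle\tilde\Pi,\Phi_a\rangle$. Let $\mathcal G$ be a random set of indices, and let $D$ count the sign errors in $\mathcal G$. Then $\|\tilde\Pi-\Pi\|_F^2\ge D\min_a\|\Phi_a\|_F^2$.

Suppose that, given $a\in\mathcal G$, every test for $\xi_a$ errs with probability at least $c$. Suppose also that $\mathbb E|\mathcal G|^2\le C(\mathbb E|\mathcal G|)^2$. Then $\mathbb ED\ge c\,\mathbb E|\mathcal G|$ and $D\le|\mathcal G|$. The Paley–Zygmund inequality gives
$$\mathbb P\big(\|\tilde\Pi-\Pi\|_F^2\ge c\,\mathbb E|\mathcal G|\min_a\|\Phi_a\|_F^2\big)\ge c .\tag{S4}$$
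This probability is an average over the signs, so the bound also holds for some fixed choice of them.

*The terms $r/T$ and $r/n$.* Use independent errors. Put $\ell=\lfloor T/r\rfloor$, and take $r$ disjoint intervals of $\ell$ dates. For $a=(i,j)\in[n]\times[r]$, let $\Phi_a$ equal $\ell^{-1/2}$ on the $j$th interval of row $i$, and zero elsewhere. Then $\operatorname{rank}(\Pi)\le r$ and $\|\Pi\|_\infty\le1$.

Each test is between standard normal vectors whose means are at distance 2. With $\mathcal G=[n]\times[r]$, (S4) gives the term $r/T$. Exchanging units and dates gives $r/n$.

*The term $(r/T)^\mu$ for $\mu<1$.* We may assume $T\ge4r$ and $(r/T)^\mu\ge r/n$, since otherwise the previous bounds suffice. Keep $\ell$ and the intervals, and put $\varrho=1-1/\ell$ and $\pi=\ell^{-\mu}/2$.

For each unit, run an independent Markov chain $U_t$ on $\{*\}\cup\mathbb R$, started from $\mathsf m=(1-\pi)\delta_*+\pi N(0,1)$. With probability $1/\ell$, the next state is redrawn from $\mathsf m$. Otherwise the chain stays at $*$, or moves from $x\in\mathbb R$ to a draw from $N(\varrho x,1-\varrho^2)$. The chain is stationary.

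Let the error be $U_t$ when $U_t\in\mathbb R$, and a fresh standard normal otherwise. Then subtract the standard normal $\tau$-quantile. The errors have the required marginal law.

After a redraw the chain has law $\mathsf m$. The formula for the mixing coefficients of a stationary Markov chain [6] therefore gives
$$\beta(k)\le\int\|P^k(x,\cdot)-\mathsf m\|_{\rm TV}\,d\mathsf m(x)\le\varrho^k\{(1-\pi)\pi+\pi\}\le\ell^{-\mu}e^{-k/\ell}\le k^{-\mu}.$$

On the $j$th interval of row $i$, let $\Phi_{(i,j)}$ take the values $\varphi(k)=\min\{k-1,\ell-k\}/\ell$ for $k\in[\ell]$. Then $\|\Phi_a\|_F^2\ge c\ell$, $\operatorname{rank}(\Pi)\le r$ and $\|\Pi\|_\infty\le1$.

Put $(i,j)$ in $\mathcal G$ if the chain is real at the first date of the interval and is not redrawn at its remaining dates. Then
$$\mathbb E|\mathcal G|=nr\pi\varrho^{\ell-1}\ge nr\pi/e\ge r/(2e).$$
The rows are independent, so $\operatorname{Var}|\mathcal G|\le r\,\mathbb E|\mathcal G|$. The second moment condition follows.

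For $a\in\mathcal G$, reveal all other signs and all errors outside the interior of its interval. The remaining errors form a Gaussian autoregressive bridge. Since $\varphi$ vanishes at both endpoints, its squared Mahalanobis norm for this bridge is
$$\sum_{k=2}^\ell\frac{\{\varphi(k)-\varrho\varphi(k-1)\}^2}{1-\varrho^2}\le\ell\cdot\frac4{\ell^2}\cdot\ell=4 .$$
Every test for $\xi_a$ thus errs with probability at least $\mathbb P(N(0,1)>2)$. By (S4), the normalized squared error is at least $c\,nr\pi\ell/(nT)\ge c'(r/T)^\mu$ with probability at least $c$.

*The term $sL/(nT)$.* This is the standard sparse regression bound [18]. Take $\Pi=0$ and independent errors. The Kullback–Leibler divergence between the models with coefficients $\theta$ and $\theta'$ is $nT\|\theta-\theta'\|^2/2$.

The sparse Varshamov–Gilbert lemma provides at least $\max\{3,e^{csL}\}$ vectors in $\{-1,0,1\}^p$ that are $s$-sparse and have pairwise squared distances at least $cs$. Multiply them by a small constant times $\sqrt{L/(nT)}$. Their divergences are then a small fraction of the logarithm of their number, and Fano's inequality [20, Theorem 2.5] gives the claim. ∎

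## S3. Proofs of Theorem 3.4 and Corollary 3.5

### S3.1 Auxiliary lemmas for proof of Theorem 3.4 and Corollary 3.5

Write $\|h\|_\diamond=\|\delta\|_1+\|\Delta\|_*/\sqrt{nT}$. The factorization norm of a matrix is
$$\|\Gamma\|_{\rm fac}=\inf\{\max_i\|x_i\|\max_t\|y_t\|:\Gamma_{it}=x_i'y_t\}.$$
Tensoring factorizations shows that it is submultiplicative for the entrywise product $\circ$. Rescaling the vectors $x_i,y_t$ shows that $\|\Gamma\circ w\|_*\le\|\Gamma\|_{\rm fac}\|w\|_F$ whenever $w$ has rank one.

**Lemma S7.** *Under the conditions of Theorem 3.4, there is a random variable $\Xi\ge0$ with $\mathbb P(\Xi>C\lambda)\le\Omega(\lambda)$ and the following property. For all $\gamma\in(0,1]$ and all $h$ with $\|\delta\|_1\le1$ and $\|\Delta\|_\infty\le2B$,*
$$\hat M(h)\ge c\gamma J(h)-C\gamma^2\|h\|_\diamond^2-\Xi\|h\|_\diamond .$$

*Proof.* Let $h\ne0$. We use the identity
$$\rho(\epsilon-u)-\rho(\epsilon)=-u(\tau-1\{\epsilon\le0\})+D(\epsilon,u),$$
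$$D(\epsilon,u)=(u-\epsilon)_+1\{\epsilon>0\}+(\epsilon-u)_+1\{\epsilon\le0\}\ge0 .$$
The events $\{\epsilon_{it}\le0\}$ and $\{V_{it}\le0\}$ coincide. The linear term is centered, so its average over the cells is at most $\mathcal N(\phi_0)\|h\|_\diamond$ in absolute value, where $\phi_0(v)=\tau-1\{v\le0\}$. It remains to bound the average of $D$ from below.

*Step 1: a rank-one envelope.* The singular value decomposition gives $\Delta_{it}=a_i'b_t$ with
$$\frac1n\sum_i\|a_i\|^2=\frac1T\sum_t\|b_t\|^2=\frac{\|\Delta\|_*}{\sqrt{nT}} .$$
Define
$$w_{it}=(\|a_i\|^2+K\|h\|_\diamond)^{1/2}(\|b_t\|^2+K\|h\|_\diamond)^{1/2}.$$
Then $w$ has rank one and $\|w\|_F\le2K\sqrt{nT}\|h\|_\diamond$. By Cauchy–Schwarz, $w_{it}\ge|u_{it}(h)|$.

Put $x_{it}=u_{it}(h)/w_{it}\in[-1,1]$. We can write $x_{it}=\sum_{j=0}^pX_{itj}\Gamma^j_{it}$, with $\Gamma^0_{it}=\Delta_{it}/w_{it}$ and $\Gamma^j_{it}=\delta_j/w_{it}$ for $j\ge1$. These matrices satisfy
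$$\sum_{j=0}^p\|\Gamma^j\|_{\rm fac}\le1+\frac{\|\delta\|_1}{K\|h\|_\diamond}\le2 .\tag{S5}$$

*Step 2: a quadratic minorant.* Fix a smooth function $G:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and $c_G=\int G>0$. Define
$$G_{it}^\pm=G\Big(\frac{\pm V_{it}}{\underline f\gamma w_{it}}\Big)1\{|V_{it}|<\underline fe_0\},\qquad P_\pm(x)=\frac{1\pm x}2(\pm x-\gamma).$$
If $G_{it}^\pm>0$, Assumption 1 implies $0<\pm\epsilon_{it}<\gamma w_{it}$. In that case $D(\epsilon_{it},u_{it})\ge w_{it}(\pm x_{it}-\gamma)_+$.

At most one of $G^+_{it}$ and $G^-_{it}$ is nonzero, and $G_{it}^\pm(1\pm x_{it})/2\in[0,1]$. Hence
$$D(\epsilon_{it},u_{it})\ge Z_{it}:=w_{it}\{G^+_{it}P_+(x_{it})+G^-_{it}P_-(x_{it})\}.$$

*Step 3: the mean of the minorant.* Given $X_{it}$, the variable $V_{it}$ is uniform on $(-\tau,1-\tau)$. Also $\underline fe_0\le\tau\wedge(1-\tau)$. Thus $G^+_{it}$ and $G^-_{it}$ have the same conditional mean. It lies in $[0,c_G\underline f\gamma w_{it}]$, and equals the upper endpoint when $\gamma w_{it}\le e_0$.

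Since $P_+(x)+P_-(x)=x^2-\gamma$,
$$\mathbb E[Z_{it}\mid X_{it}]\ge c_G\underline f\gamma\,\big(u_{it}^21\{\gamma w_{it}\le e_0\}-\gamma w_{it}^2\big).$$
We have $|u_{it}|\le2B+K$, so $u_{it}^21\{\gamma w_{it}>e_0\}\le(2B+K)^2\gamma^2w_{it}^2/e_0^2$. Averaging over the cells gives
$$\bar{\mathbb E}Z_{it}\ge c\gamma J(h)-C\gamma^2\|h\|_\diamond^2 .$$

*Step 4: the fluctuation of the minorant.* The function $z\mapsto G(e^z)$ is smooth and compactly supported. Hence $G(e^z)=\int\hat G(y)e^{\mathrm iyz}dy$ for an integrable $\hat G$. With $\phi_y^\pm(v)=|v|^{\mathrm iy}1\{0<\pm v<\underline fe_0\}$, this gives
$$G_{it}^\pm=\int\hat G(y)\,\phi^\pm_y(V_{it})\,(\underline f\gamma w_{it})^{-\mathrm iy}\,dy .$$

By (S5) and submultiplicativity,
$$P_\pm(x_{it})=\sum_{j,k}X_{itj}X_{itk}\Gamma^{jk,\pm}_{it},\qquad\sum_{j,k}\|\Gamma^{jk,\pm}\|_{\rm fac}\le4 ,$$
where the matrices $\Gamma^{jk,\pm}$ depend only on $h$ and $\gamma$.

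Because $w$ has rank one, entrywise multiplication by $(\underline f\gamma w_{it})^{-\mathrm iy}$ amounts to multiplication by two diagonal unitary matrices. It therefore preserves the nuclear norm. Extend $A^{jk}$ linearly to complex functions, and define $\mathcal N$ by the same formula. Duality of the spectral and nuclear norms gives
$$\frac1{nT}\Big|\sum_{i,t}(Z_{it}-\mathbb EZ_{it})\Big|\le8K\|h\|_\diamond\sum_\pm\int|\hat G(y)|\,\mathcal N(\phi_y^\pm)\,dy .$$
The integrals depend on neither $h$ nor $\gamma$. The stated inequality thus holds with
$$\Xi=\mathcal N(\phi_0)+8K\sum_\pm\int|\hat G(y)|\{\mathcal N(\operatorname{Re}\phi^\pm_y)+\mathcal N(\operatorname{Im}\phi_y^\pm)\}\,dy .$$

For a constant $C'$, the variable $\Xi/C'$ is an average of values of $\mathcal N$ under a fixed probability measure. Markov's and Jensen's inequalities give
$$\mathbb P(\Xi>2C'\lambda)\le\mathbb E\Big(\frac{\Xi}{C'\lambda}-1\Big)_+\le\Omega(\lambda).\qquad∎$$

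The next lemma verifies the spectral condition under strong mixing. It uses two published results.

- *Dedecker and Doukhan [8, Proposition 4].* For centered variables $Z_t$ with natural filtration $\mathcal F_t$, and $v\ge2$,
$$\Big\|\sum_tZ_t\Big\|_{L_v}^2\le2v\sum_t\max_{l\ge t}\Big\|Z_t\sum_{t'=t}^l\mathbb E(Z_{t'}\mid\mathcal F_t)\Big\|_{L_{v/2}} .$$
- *Tikhomirov [19, Theorem 1], with twice as many samples as dimensions.* Let $Z\in\mathbb R^N$ be centered with identity covariance, and let $\sup_{\|x\|=1}\mathbb E|x'Z|^v\le C_v$ for some $v>2$. For $2N$ independent copies, with probability at least $1-1/N$,
$$\Big\|\sum_lZ_lZ_l'\Big\|_{\rm op}\le C(v,C_v)\big(N+\max_l\|Z_l\|^2\big).$$

**Lemma S8.** *Let $A$ have at most $n$ independent centered rows of length $T$, with entries bounded by a constant. Suppose each row has strong mixing coefficients at most $Ck^{-\mu}$, where $\mu>1$. With $N=n+T$, for every integer $m\ge1$,*
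$$\mathbb P(\|A\|_{\rm op}>C\sqrt{mN})\le N^{-m/2}.$$

*Proof.* Fix $v\in(2,2\mu)$. Boundedness and strong mixing give $\|\mathbb E(A_{it'}\mid\mathcal F_t)\|_{L_1}\le C(1+t'-t)^{-\mu}$ for $t'\ge t$. Interpolation with the bound in $L_\infty$, followed by the first cited result, yields
$$\Big\|\sum_tx_tA_{it}\Big\|_{L_v}^2\le C\sum_{t\le t'}|x_t||x_{t'}|(1+t'-t)^{-2\mu/v}\le C\|x\|^2 .$$

Pad $A$ with zeros to size $N\times N$, and let $Z$ be a uniformly chosen row. Its covariance $\Sigma$ satisfies $\Sigma\preceq\sigma^2I$ for a constant $\sigma$. With a vector $\xi$ of signs, each of the two vectors
$$\sigma^{-1}\{Z\pm(\sigma^2I-\Sigma)^{1/2}\xi\}$$
has identity covariance, bounded $v$th moments in every direction, and norm at most $C\sqrt N$.

Apply Tikhomirov's theorem to both vectors, and average the two sample matrices. For the matrix $\mathbf Z$ of $2N$ independent copies of $Z$, this gives $\mathbb P(\|\mathbf Z\|_{\rm op}>C\sqrt N)\le2/N$. Since $\|\mathbf Z\|_{\rm op}\le CN$ always,
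$$\mathbb E(\|\mathbf Z\|_{\rm op}-C\sqrt N)_+\le C .$$

Keep only the first occurrence of each sampled row index. The resulting submatrix has a norm distributed as $\|DA\|_{\rm op}$. Here $D$ is a diagonal indicator matrix, independent of $A$, with $\mathbb ED=\varrho I$ for some $\varrho\ge1/2$. Jensen's inequality in $D$ gives $\mathbb E(\|A\|_{\rm op}/2-C\sqrt N)_+\le C$. Hence $\mathbb P(\|A\|_{\rm op}>x)\le N^{-1/2}$ for $x=C'\sqrt N$. Enlarge $C'$ so that every row has norm at most $x$.

Now scan the rows in order, closing a group as soon as its spectral norm exceeds $x$. Each group has squared norm at most $2x^2$, and squared spectral norms are subadditive over groups of rows. Thus $\|A\|_{\rm op}^2>2mx^2$ forces at least $m$ groups to close. By independence, each further closure has conditional probability at most $\mathbb P(\|A\|_{\rm op}>x)\le N^{-1/2}$. ∎

### S3.2 Proof of Theorem 3.4

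Work on the event $\Xi\le C\lambda$ of Lemma S7.

(i) We may assume $\Xi\le\nu/4$ and $\hat h\ne0$. Here $\operatorname{pen}(h)=\nu\|h\|_\diamond$ and $\bar\nu=\nu(\sqrt s+\sqrt r)$. Let $h=\hat h/\max\{1,\|\hat\theta-\theta\|_1\}$. Lemmas S1 and S7 give, for every $\gamma\in(0,1]$,
$$c\gamma J(h)-C\gamma^2\|h\|_\diamond^2+\tfrac14\operatorname{pen}(h)\le3\bar\nu|h| .$$
Letting $\gamma\to0$ shows that $h\in A(12)$. Thus $J(h)\ge\kappa^2|h|^2$ and $\|h\|_\diamond\le17\sqrt{s+r}\,|h|$.

Now take $\gamma=c'\kappa^2/(s+r)$ for a small constant $c'$. This gives
$$|h|\le C\kappa^{-4}(s+r)^{3/2}\nu .$$
It follows that $\|\delta\|_1\le17C\kappa^{-4}(s+r)^2\nu$, which is less than one if the constant $c$ in the theorem is small. No rescaling therefore took place, and $h=\hat h$.

(ii) For $h=(0,\tilde\Pi-\Pi)$, we have $\hat M(h)\le0$, $J(h)=|h|^2$ and $\|h\|_\diamond\le\sqrt{2r}\,|h|$. Lemma S7 with $\gamma=c'/r$ gives $|h|\le Cr^{3/2}\Xi$. ∎

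### S3.3 Proof of Corollary 3.5

Let $H$ be the number of classes and let $N=n+T$. Restricted to one class, each $A^{jk}(\phi)$ satisfies the conditions of Lemma S8, with constants that do not depend on $j$, $k$ or $\phi$.

Take $\lambda=CH\sqrt{mN/(nT)}$. The triangle inequality and a union bound give
$$\mathbb P(\mathcal N(\phi)>\lambda)\le H(p+1)^2N^{-m/2}.$$
Since $\mathcal N(\phi)\le2K^2$ and $1/\lambda\le\sqrt N$,
$$\Omega(\lambda)\le2K^2H(p+1)^2N^{(1-m)/2}.$$
This is at most $1/N$ for a large fixed $m$. The stated rates follow from Theorem 3.4. ∎
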